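\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Minimax Optimal Multimodal Embeddings of Electronic Health Records by Exact Inversion of Pointwise Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings of the codes and narrative concepts in electronic health records are often learned from co-occurrence tables, because the records themselves cannot be shared. Cai, Huang, Nakada, Zhang and Zhou (2024) introduced a two-modality log-linear model for this task and a contrastive estimator, CLAIME. For $n$ patients, vocabularies of size $d$, records of length $T$ and embedding dimension $p$, they bound its subspace error by $\{p^3/d+pd^3/\sqrt{nT}+pd/\sqrt n\}\log(n+d)$. We show that the minimax rate under their conditions is $p^{3/2}\{(p+d^2/T)(1+d/T)/n\}^{1/2}$. The rate has no bias term and no logarithm. It is attained in polynomial time, from pairwise co-occurrence counts, by inverting the map from the latent covariance to the pointwise mutual information matrix. Our general upper bound holds for every $n$ and every $T\ge2$, allows unbalanced modalities, and needs no incoherence. We also sharpen the guarantee for CLAIME itself and show that it is inconsistent at a fixed vocabulary size.
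\end{abstract}

\section{Introduction}

An electronic health record (EHR) describes a patient in two vocabularies: the codes entered for diagnoses and treatments, and the concepts mentioned in clinical notes. A joint embedding of the two lets each source compensate for the errors of the other. Hospitals can seldom release records, but they can often release tables of co-occurrence counts. We ask how accurately the embedding can be learned from such tables, and whether full records would give a better rate.

For one modality, the standard method factorizes the matrix of pointwise mutual information (PMI) (Levy and Goldberg, 2014). Arora et al.\ (2016) explained it through a log-linear generative model in which PMI approximates the inner product of embeddings. Xu et al.\ (2023) refined the approximation and used it for inference on clinical knowledge graphs. Both analyses leave a remainder from the softmax normalization that does not decrease with the sample size.

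For two modalities, explicit rates mostly concern continuous data. Nakada et al.\ (2023) related multimodal contrastive learning to the singular value decomposition (SVD) of a cross-covariance matrix and derived rates in a spiked model. Pareek et al.\ (2025) extended this analysis to data filtering. Related minimax results for canonical correlation analysis are due to Gao et al.\ (2015). For counts, Podosinnikova et al.\ (2016) gave multi-view moment methods with intensities linear in the latent variables. In the Poisson log-normal model, the latent covariance is an explicit function of the first two moments (Aitchison and Ho, 1989). That formula is lost once the intensities are normalized by a softmax.

The closest work is Cai et al.\ (2024), who introduced the model studied here and the estimator CLAIME. Their main theorem, restated in \eqref{eq:old}, is to our knowledge the best guarantee for this model. It contains a term that does not decrease with $n$, requires $nT\gg p^2d^6\log^2(n+d)$, and has no accompanying minimax lower bound.

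We propose \textbf{P}MI \textbf{I}nversion for \textbf{M}ultimodal \textbf{E}mbeddings (PIME). We prove that the difference between the centered PMI matrix and the latent covariance is a contraction as a function of that covariance, so that iteration removes it exactly. We then bound the sampling error in operator norm without logarithmic loss. This step adapts the resolvent potentials of Batson et al.\ (2012) and Allen-Zhu et al.\ (2015), following their use for random matrices by Srivastava and Vershynin (2013). Finally, we prove a matching lower bound for all estimators with access to the full records. For balanced modalities with $2\le T\le d$, consistent estimation over the class of Cai et al.\ (2024) is possible exactly when $n\gg p^3d^3/T^2$.

Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the guarantees and compares them with those of CLAIME, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material. The paper is theoretical and reports no experiments.

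\section{Method}\label{sec:method}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, and $s_j(A)$ for the $j$th largest singular value. The symbols $\circ$ and $\oslash$ denote entrywise product and quotient. The expressions $\log A$ and $1+A$ are also entrywise. The operator $\diag$ turns a vector into a diagonal matrix and a matrix into its diagonal vector. A number $K\ge1$ is fixed throughout. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and on the constants in any conditions invoked.

\subsection{Model Assumptions}

We use the model of Cai et al.\ (2024). Modality $M\in\{1,2\}$ has $d_M$ features, whose embeddings are the rows of $V_M\in\R^{d_M\times p}$. Put $d=d_1+d_2$. Patients $i=1,\dots,n$ are independent, and patient $i$ has logits
\[
g_i^{(M)}=V_Mc_i+\epsilon_i^{(M)},\qquad c_i\sim N(0,\sigma_c^2I_p),\quad \epsilon_i^{(M)}\sim N(0,\Sigma_M),
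\]
where $c_i,\epsilon_i^{(1)},\epsilon_i^{(2)}$ are independent and the $\Sigma_M$ are unknown. Given the logits, the record consists of independent tokens $w^{(M)}_{i,1},\dots,w^{(M)}_{i,T_M}$ in each modality, with
\begin{equation}\label{eq:model}
\mathbb P\big(w^{(M)}_{i,j}=w\mid g_i\big)=\pi^{(M)}_{i,w}:=\frac{\exp(g^{(M)}_{i,w})}{\sum_{v=1}^{d_M}\exp(g^{(M)}_{i,v})}.
\end{equation}
Record lengths that vary between patients are treated in Corollary~\ref{cor:source}.

With $A_M=\sigma_cV_M$, the law of the data depends only on $\Omega^\star=\Cov(g_i)$, whose blocks are
\begin{equation}\label{eq:omega}
\Omega^\star_{MM}=A_MA_M^\top+\Sigma_M,\qquad \Omega^\star_{12}=A_1A_2^\top .
\end{equation}
Adding a constant to the logits of one modality does not change \eqref{eq:model}, so we take them to sum to zero. Put $H_M=I-\one\one^\top/d_M$, let $H$ be block diagonal with blocks $H_1,H_2$, and define
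\[
\mathcal K=\{\Omega:\ 0\preceq\Omega\preceq KH\}.
\]
We take $V_M$ to have rank $p$ and let $U_M^\star$ be an orthonormal basis of its column space. The loss of an estimator $\widetilde U=(\widetilde U_1,\widetilde U_2)$ is
\[
\Err(\widetilde U)=\max_{M}\|\sin\Theta(\widetilde U_M,U_M^\star)\|_\F .
\]

\subsection{The PIME Algorithm}

For $M,M'\in\{1,2\}$, consider all ordered pairs of distinct token positions within a patient, the first in modality $M$ and the second in modality $M'$. Let $\widehat P_{MM'}(w,w')$ be the fraction of these pairs that show $(w,w')$. The algorithm uses only these tables. Their population versions, and the doubly centered PMI matrices, are
\[
P_{MM'}(\Omega)=\E_{g\sim N(0,\Omega)}\big[\pi^{(M)}\pi^{(M')\top}\big],\qquad
\Phi_{MM'}(\Omega)=H_M\log P_{MM'}(\Omega)\,H_{M'} .
\]
The marginal frequencies in the definition of PMI disappear under the centering. Assemble the blocks into $\Phi(\Omega)$ and set $\mathcal R(\Omega)=\Phi(\Omega)-\Omega$. With $L=L(K)$ the constant of Theorem~\ref{thm:map}, define for symmetric $d\times d$ matrices
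\[
\|X\|_\omega=\|X_{12}\|+\omega_1\|X_{11}\|+\omega_2\|X_{22}\|,\qquad \omega_M=8L/\sqrt{d_M}.
\]
These weights keep a noisy within-modality table from contaminating the cross-modality block. PIME has three steps.

\begin{enumerate}
\item Set $\widehat\Phi_{MM'}=H_M\log\widehat P_{MM'}H_{M'}$. Replace a block by zero if it is undefined or has norm above $4K$.
\item Starting from $\Omega^{(0)}=0$, run $\lceil\log_2n\rceil$ iterations of
\begin{equation}\label{eq:iter}
\Omega^{(k+1)}\in\arg\min_{\Omega\in\mathcal K}\big\|\Omega-\{\widehat\Phi-\mathcal R(\Omega^{(k)})\}\big\|_\omega ,
\end{equation}
and call the result $\widehat\Omega$.
\item Let $\widehat U_1,\widehat U_2$ be the top $p$ left and right singular vectors of $\widehat\Omega_{12}$.
\end{enumerate}

\begin{rem}[Computation]
Each step \eqref{eq:iter} is a semidefinite program. The entries of $P_{MM'}(\Omega)$ are means of $[0,1]$-valued variables, and they are $\gtrsim d^{-2}$ on $\mathcal K$ by Lemma~\ref{lem:mom}. Hence polynomially many Gaussian draws evaluate $\mathcal R$ to accuracy $1/n$ with high probability. Numerical errors of this size add only $O(1/n)$ in the recursion \eqref{eq:rec}. The procedure therefore runs in polynomial time.
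\end{rem}

\subsection{Comparison between PIME and CLAIME}

Let $f_M=\E\pi^{(M)}$, and let $\widehat f_M$ be the vector of empirical feature frequencies. Define
\[
1+G_{MM'}=P_{MM'}\oslash(f_Mf_{M'}^\top),\qquad 1+\widehat G_{MM'}=\widehat P_{MM'}\oslash(\widehat f_M\widehat f_{M'}^\top).
\]
Pairs of tokens from different patients have frequency table $(n\widehat f_1\widehat f_2^\top-\widehat P_{12})/(n-1)$. CLAIME subtracts this table from $\widehat P_{12}$, divides entrywise by $\widehat f_1\widehat f_2^\top$, and takes a rank-$p$ SVD (Cai et al., 2024, Proposition~2.1). The matrix it factorizes is thus $\frac n{n-1}\widehat G_{12}$. We denote its top $p$ singular vectors by $\widehat U_1^{\rm C},\widehat U_2^{\rm C}$. CLAIME treats $G_{12}$ as if it were $\Omega_{12}^\star$. The two differ by an amount that depends on $\Sigma_1$ and $\Sigma_2$, and PIME uses the within-modality tables to estimate and remove the difference.

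\section{Theoretical Analysis}\label{sec:theory}

We treat in turn the population map $\Phi$, its empirical version, the estimator and the lower bound. We then specialize to the conditions of Cai et al.\ (2024).

\subsection{Theoretical Properties of PIME}\label{sec:main}

\begin{thm}\label{thm:map}
There is $L=L(K)\ge1$ such that, for all $\Omega,\Omega'\in\mathcal K$ with difference $\Delta=\Omega'-\Omega$ and all $M,M'$,
\[
\|\mathcal R_{MM'}(\Omega')-\mathcal R_{MM'}(\Omega)\|\le
L\left(\frac{\|\Delta_{MM}\|}{\sqrt{d_M}}+\frac{\|\Delta_{M'M'}\|}{\sqrt{d_{M'}}}+\frac{\|\Delta_{MM'}\|}{\sqrt{d_M\wedge d_{M'}}}\right).
\]
If $d_1\wedge d_2\ge(24L)^2$, then $\|\mathcal R(\Omega')-\mathcal R(\Omega)\|_\omega\le\frac14\|\Delta\|_\omega$. In that case the pairwise co-occurrence probabilities determine $\Omega$ within $\mathcal K$.
\end{thm}

The proof is in Section~\ref{pf:map}. Earlier analyses bound the size of the PMI remainder. Theorem~\ref{thm:map} bounds its increments, which is what allows it to be removed.

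\begin{asm}\label{asm:main}
$\Omega^\star\in\mathcal K$, $\;d_1\wedge d_2\ge(24L)^2$, and $T_1\wedge T_2\ge2$.
\end{asm}

Let $\delta_M\in[1/d_M,K]$ be any upper bound on the diagonal entries of $\Omega^\star_{MM}$. The choice $\delta_M=K$ is always valid, and the algorithm does not use $\delta_M$. Put
\begin{equation}\label{eq:rate}
\nu_M=\frac{d_M}{T_M},\quad a_M=1+\nu_M,\quad b_M=d_M(\delta_M+\nu_M),\quad
r_{MM'}=\sqrt{\frac{b_Ma_{M'}+b_{M'}a_M}{n}},
\end{equation}
and $r=r_{12}$. Up to constants, $a_M$ and $b_M$ bound the norm and the trace of the covariance of one patient's normalized counts.

\begin{thm}\label{thm:noise}
Under Assumption~\ref{asm:main}, for all $n\ge1$ and all $M,M'$,
\[
\E\big[1\wedge\|\widehat G_{MM'}-G_{MM'}\|\big]+\E\|\widehat\Phi_{MM'}-\Phi_{MM'}(\Omega^\star)\|\lesssim r_{MM'} .
\]
The first minimum is read as $1$ when $\widehat G_{MM'}$ is undefined.
\end{thm}

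The proof is in Section~\ref{pf:noise}. Together, the two theorems give our main result, proved in Section~\ref{pf:upper}.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{asm:main}, for all $n\ge1$, we have $\E\|\widehat\Omega_{12}-\Omega^\star_{12}\|\lesssim r$. If $s_p(\Omega_{12}^\star)\ge\lambda>0$, then
\[
\E\Err(\widehat U)\lesssim\sqrt p\,\Big(1\wedge\frac r\lambda\Big).
\]
\end{thm}

To state the converse, let $\mathcal P=\mathcal P(\lambda,\delta_1,\delta_2)$ be the set of $\Omega^\star\in\mathcal K$ of the form \eqref{eq:omega} with $s_p(\Omega^\star_{12})\ge\lambda$ and with the diagonal of $\Omega^\star_{MM}$ bounded by $\delta_M$. The infima below range over all estimators based on the full records.

\begin{asm}\label{asm:lower}
$p\le(d_1\wedge d_2)/4$, $\;0<\lambda\le1/30$, and $p/d_M\le\delta_M\le K$ for $M=1,2$.
\end{asm}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{asm:lower}, for $M\ne M'$,
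\[
\inf_{\widetilde U}\sup_{\mathcal P}\E\|\sin\Theta(\widetilde U_M,U^\star_M)\|_\F\gtrsim
\sqrt p\,\min\left\{1,\ \frac1\lambda\sqrt{\frac{b_Ma_{M'}}n},\ \sqrt{\frac{\delta_M}\lambda+\frac{\nu_M}{a_{M'}}}\right\}.
\]
\end{thm}

The proof is in Section~\ref{pf:lower}. In each of the following cases the third term in the minimum can be dropped.

\begin{cor}\label{cor:minimax}
Let Assumptions~\ref{asm:main} and~\ref{asm:lower} hold, together with one of
\begin{enumerate}
\item[(a)] $\delta_1\wedge\delta_2\gtrsim\lambda$;
\item[(b)] $\nu_1\asymp\nu_2\gtrsim1$;
\item[(c)] $r^2\lesssim\lambda(\delta_1\wedge\delta_2)$.
\end{enumerate}
Then $\inf_{\widetilde U}\sup_{\mathcal P}\E\Err(\widetilde U)\asymp\sqrt p\,(1\wedge r/\lambda)$, and PIME attains this rate. In particular, with no restriction on the diagonal ($\delta_M=K$), the minimax rate for all $n\ge1$ and $T_1,T_2\ge2$ is
\[
\sqrt p\,\min\left\{1,\ \frac1\lambda\sqrt{\frac{d}{n}\Big(1+\frac{d_1}{T_1}\Big)\Big(1+\frac{d_2}{T_2}\Big)}\right\}.
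\]
\end{cor}

\begin{rem}
For $\lambda\asymp1$, the last display has the form of the bound for linear Gaussian data with noise variances $\nu_1,\nu_2$ (Nakada et al., 2023; Pareek et al., 2025, Corollary~1). Observing $T_M$ tokens through a softmax thus acts on the rate like adding noise of variance $d_M/T_M$ to each logit.
\end{rem}

\subsection{Comparison with the Baseline Method}\label{sec:compare}

Cai et al.\ (2024) allow deterministic lengths $T_i^{(M)}$ that vary between patients, with means $\bar T_M$. Write $\tau=\log(n+d)$. Their conditions are as follows.
\begin{itemize}
\item[(C1)] $\sigma_c^2=1/p$, and the singular values of $V_M$ are of order one. The squared row norms of $U^\star_M$ and the diagonal entries of $\Sigma_M$ are $O(p/d_M)$. Also $\|\Sigma_M\|\lesssim1$, and the $p$th eigenvalue of the joint noise covariance is $\gg1/p$.
\item[(C2)] $d_1\wedge d_2\gg p\tau^2$, $\;(d_1\wedge d_2)^2\gg p^4d\tau$, $\;n\gg p^2d^2\tau^2$, and $n(\bar T_1\wedge\bar T_2)\gg p^2d^6\tau^2$.
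\item[(C3)] The lengths satisfy moment conditions. These imply that $\bar T_M\to\infty$, and that the numbers $T_i^{(1)}T_i^{(2)}/(\bar T_1\bar T_2)$ have mean at least $1$ and bounded mean square.
\end{itemize}
In (C1) we follow the normalization of their proofs, which use $\Omega^\star_{12}=V_1V_2^\top/p$ and $s_p(\Omega^\star_{12})\gtrsim1/p$. Their text instead displays $\sigma_c=1$ and $\|V_M\|\ll1$. The results of Section~\ref{sec:main} apply to either normalization. Under (C1)--(C3), their Theorem~3.3 states that, with probability $1-\exp(-c\tau^2)$,
\begin{equation}\label{eq:old}
\Err(\widehat U^{\rm C})\lesssim\left\{\frac{p^3d}{(d_1\wedge d_2)^2}+\frac{p(d_1d_2)^{3/2}}{\sqrt{n(\bar T_1\wedge\bar T_2)}}+\frac{p\sqrt{d_1d_2}}{\sqrt n}\right\}\tau .
\end{equation}

\begin{cor}\label{cor:source}
Assume (C1) and (C3), and let $d_1\wedge d_2$ exceed a constant. Condition (C2) is not needed. For each $\alpha\in(0,1/2]$, running PIME on disjoint groups of patients yields an estimator $\widehat U$ such that, with probability at least $1-\alpha$,
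\begin{equation}\label{eq:new}
\Err(\widehat U)\lesssim p^{3/2}\sqrt{\frac{\log(1/\alpha)}n}\;\max_{M\ne M'}\sqrt{\Big(p+\frac{d_M^2}{\bar T_M}\Big)\Big(1+\frac{d_{M'}}{\bar T_{M'}}\Big)} .
\end{equation}
If the lengths do not vary and (C2) holds, the right side without the factor $\sqrt{\log(1/\alpha)}$ is the minimax rate in expectation over the class (C1).
\end{cor}

At the confidence level of \eqref{eq:old}, the bound \eqref{eq:new} removes the first term of \eqref{eq:old} and is at most $Cp/\sqrt{d_1d_2}$ times the sum of the other two. For balanced modalities with $T\le d$, it improves on the second term by a factor of order $d^{3/2}\sqrt{T/p}$. The same gains hold for the joint subspace in their Theorem~3.3. Indeed, after a rotation of each $\widehat U_M$ we have $\|\widehat U_M-U_M^\star\|_\F\le\sqrt2\Err(\widehat U)$, so the stacked subspaces are at $\sin\Theta$ distance at most $\sqrt2\Err(\widehat U)$.

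Our analysis also applies to CLAIME itself, for lengths that do not vary.

\begin{thm}\label{thm:claime}
Let Assumption~\ref{asm:main} hold and $s_p(\Omega^\star_{12})\ge\lambda>0$.
\begin{enumerate}
\item[(a)] We have $\|G_{12}-\Omega^\star_{12}\|\lesssim(\delta_1+\delta_2)\|\Omega^\star_{12}\|$ and
\[
\E\max_M\|\sin\Theta(\widehat U^{\rm C}_M,U^\star_M)\|\lesssim\frac{r+(\delta_1+\delta_2)\|\Omega^\star_{12}\|}{\lambda}.
\]
\item[(b)] Let $d_1=d_2$ be a power of two and $p/d\le c$. There is a parameter satisfying (C1) for which, for all $T_1,T_2\ge2$, almost surely
\[
\liminf_{n\to\infty}\|\sin\Theta(\widehat U^{\rm C}_1,U^\star_1)\|\gtrsim p/d .
\]
\end{enumerate}
\end{thm}

Corollary~\ref{cor:source} and Theorem~\ref{thm:claime} are proved in Section~\ref{pf:compare}. Under (C1), part (a) gives CLAIME the stochastic error of PIME and lowers the first term of \eqref{eq:old} to $p^{3/2}/(d_1\wedge d_2)$. In the setting of part (b), the worst-case bias of CLAIME in operator norm has exact order $p/d$.

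\section{Discussion and Conclusion}\label{sec:disc}

In the multimodal log-linear model, pairwise co-occurrence tables determine the latent covariance exactly. In the regimes of Corollary~\ref{cor:minimax}, they also give the embeddings at the best rate attainable from full records. Sharing only the tables then costs at most a constant factor in accuracy.

Three limitations remain. Our constants grow with $K$, so the results do not cover strong factors with $\|\Omega^\star\|\to\infty$. The correction $\mathcal R$ is computed under the Gaussian law, whereas CLAIME does not use that law. Finally, when the diagonal is tightly constrained and $n$ is small, all three conditions of Corollary~\ref{cor:minimax} can fail. The upper bound still holds there, but we have not shown it to be optimal.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
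\item Aitchison, J. and Ho, C.~H. (1989). The multivariate Poisson-log normal distribution. \emph{Biometrika} 76, 643--653.
\item Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}. arXiv:1506.04838.
\item Arora, S., Li, Y., Liang, Y., Ma, T. and Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. \emph{TACL} 4, 385--399.
\item Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.
\item Cai, T., Huang, F., Nakada, R., Zhang, L. and Zhou, D. (2024). Contrastive learning on multimodal analysis of electronic health records. arXiv:2403.14926.
\item Gao, C., Ma, Z., Ren, Z. and Zhou, H.~H. (2015). Minimax estimation in sparse canonical correlation analysis. \emph{Ann. Statist.} 43, 2168--2197.
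\item Levy, O. and Goldberg, Y. (2014). Neural word embedding as implicit matrix factorization. \emph{NeurIPS}.
\item Nakada, R., Gulluk, H.~I., Deng, Z., Ji, W., Zou, J. and Zhang, L. (2023). Understanding multimodal contrastive learning and incorporating unpaired data. \emph{AISTATS}.
\item Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Pareek, D., Oh, S. and Du, S.~S. (2025). Understanding the gain from data filtering in multimodal contrastive learning. arXiv:2512.14230.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\item Podosinnikova, A., Bach, F. and Lacoste-Julien, S. (2016). Beyond CCA: moment matching for multi-view models. \emph{ICML}.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.
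\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xu, Z., Gan, Z., Zhou, D., Shen, S., Lu, J. and Cai, T. (2023). Inference of dependency knowledge graph for electronic health records. arXiv:2312.15611.
\end{list}}

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation}

For a random scalar or vector, $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Only finitely many exponents $q$ occur, so constants may depend on $q$. When $M,M'$ are fixed we drop them from the notation and mark objects of modality $M'$ by a prime. Define
\[
\rho=\pi\oslash f,\quad \mu=\rho-\one,\quad J=\diag(\rho)-\rho\pi^\top,\quad N=\diag(\mu)-\rho(\pi-\one/d_M)^\top .
\]
Then $\E\mu=0$ and $G=\E[\mu\mu'^\top]$. The matrix $J$ is the Jacobian of $\mu$ with respect to $g^{(M)}$, and $J=I+N-\rho\one^\top/d_M$. We also put
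\[
\Gamma_M=\Omega^\star_{MM}+(\delta_M+\nu_M)I,\qquad\text{so that}\qquad \|\Gamma_M\|\le2Ka_M,\quad \tr\Gamma_M\le2b_M .
\]
A \emph{count vector} of modality $M$ is $x=\widetilde\pi\oslash f-\one$, where $\widetilde\pi$ is the empirical distribution of $T$ tokens of one patient and $T_M/3\le T\le T_M$.

We use four standard facts. In the first two, $F$ is smooth with bounded derivatives.
\begin{itemize}
\item[(F1)] \emph{Gaussian interpolation} (Vershynin, 2018, Section~7.2). If $\E_t$ refers to $g\sim N(0,\Omega+t\Delta)$, then $\frac{d}{dt}\E_tF(g)=\frac12\E_t\langle\Delta,\nabla^2F(g)\rangle$.
\item[(F2)] \emph{Poincar\'e inequality} (Pisier, 1986). For $g\sim N(0,\Omega)$ and $q\ge1$, $\|F-\E F\|_{L^q}\le C_q\|\Omega^{1/2}\nabla F\|_{L^q}$.
\item[(F3)] \emph{Talagrand's inequality}, in integrated form (Bousquet, 2002). If $\xi$ is a sum of independent centered vectors of norm at most $B$, then $\|(|\xi|-2\E|\xi|)_+\|_{L^q}\le C_q(\|\Cov\xi\|^{1/2}+B)$.
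\item[(F4)] $\|A\circ X\|\le\max_j|A_{j\cdot}|\,\|X\|$. This follows from
$u^\top(A\circ X)v\le(\sum_{j,k} u_j^2A_{jk}^2)^{1/2}(\sum_{j,k} X_{jk}^2v_k^2)^{1/2}$.
\end{itemize}
Three auxiliary lemmas are stated and proved in Section~\ref{sec:aux}.

\section{Proof of Section~\ref{sec:main}}

\subsection{Contraction of the PMI Remainder}\label{pf:map}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
Let $\beta$ be the sum in parentheses in the statement. We work at $\Omega+t\Delta\in\mathcal K$, $t\in[0,1]$, and use Lemma~\ref{lem:mom} with $\delta_M=K$. When $\pi,\pi'$ are paired with $\Delta$, we pad them with zeros to vectors in $\R^d$.

Fix $w$ in modality $M$ and $w'$ in modality $M'$. The function $\log(\pi_w\pi'_{w'})$ has gradient $e_w+e_{w'}-\pi-\pi'$ and Hessian $\pi\pi^\top+\pi'\pi'^\top-\diag(\pi+\pi')$. By (F1),
\begin{equation}\label{eq:deriv}
\frac d{dt}\log P_{ww'}=\Delta_{ww'}+\frac{\Delta_{ww}+\Delta_{w'w'}}2+\frac{\E[\rho_w\rho'_{w'}(\kappa-h_w-h_{w'})]}{1+G_{ww'}},
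\end{equation}
where
\[
h=\Delta(\pi+\pi'),\qquad \kappa=\pi^\top\Delta\pi+\pi'^\top\Delta\pi'+\pi^\top\Delta\pi'-\tfrac12\langle\diag\Delta,\pi+\pi'\rangle .
\]
Call a matrix \emph{additive} if its entries have the form $u_w+v_{w'}$. We show that the last term of \eqref{eq:deriv} is an additive matrix plus $X\oslash(1+G)$ with $\|X\|\lesssim\beta$.

\emph{The terms in $h$.} Restrict $h$ to the coordinates of modality $M$. Since $\|\pi\|_{L^q}\lesssim d_M^{-1/2}$ and $\|\pi'\|_{L^q}\lesssim d_{M'}^{-1/2}$, we have $\|h\|_{L^4}\lesssim\beta$. Put $z=\E[\rho\circ h]$, so that $\max_w|z_w|\lesssim\beta$. Then
\[
\E[\rho_w\rho'_{w'}h_w]=z_w(1+G_{ww'})+\big\{\E[(\rho\circ h)\mu'^\top]-\diag(z)G\big\}_{ww'} .
\]
For unit vectors $u,v$,
\[
|u^\top\E[(\rho\circ h)\mu'^\top]v|\le\|u\circ\rho\|_{L^4}\|h\|_{L^4}\|\langle v,\mu'\rangle\|_{L^2}\lesssim\beta .
\]
As $\|G\|\lesssim1$, the matrix in braces has norm $\lesssim\beta$. The term in $h_{w'}$ is symmetric.

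\emph{The term in $\kappa$.} The constant $\E\kappa$ contributes an additive matrix. Let $\bar\kappa=\kappa-\E\kappa$. The three quadratic terms of $\kappa$ have $L^2$ norm $\lesssim\beta$. By Lemma~\ref{lem:mom}(b),
\[
\|\langle\diag\Delta_{MM},\pi-f\rangle\|_{L^2}=\|\langle f\circ\diag\Delta_{MM},\mu\rangle\|_{L^2}\lesssim\frac{|\diag\Delta_{MM}|}{d_M}\le\frac{\|\Delta_{MM}\|}{\sqrt{d_M}},
\]
and likewise for $\pi'$. Hence $\|\bar\kappa\|_{L^2}\lesssim\beta$. The vectors $y=\E[\bar\kappa\mu]$ and $y'=\E[\bar\kappa\mu']$ have entries $O(\beta)$, and
\[
\E[\rho_w\rho'_{w'}\bar\kappa]=(y_w+y'_{w'})(1+G_{ww'})+\big\{\E[\bar\kappa\mu\mu'^\top]-\diag(y)G-G\diag(y')\big\}_{ww'} .
\]
The matrix in braces has norm $\lesssim\beta$, because for unit $u,v$,
\[
|u^\top\E[\bar\kappa\mu\mu'^\top]v|\le\|\bar\kappa\|_{L^2}\|\langle u,\mu\rangle\|_{L^4}\|\langle v,\mu'\rangle\|_{L^4}\lesssim\beta .
\]

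Multiplication by $H_M$ on the left and $H_{M'}$ on the right annihilates additive matrices and fixes $\Delta_{MM'}$. Lemma~\ref{lem:mom}(c) therefore gives $\|\frac d{dt}\mathcal R_{MM'}(\Omega+t\Delta)\|\lesssim\beta$. Integration over $t$ proves the first claim. If $d_1\wedge d_2\ge(24L)^2$, it follows that
\[
\|\mathcal R(\Omega')-\mathcal R(\Omega)\|_\omega\le\frac{\|\Delta_{12}\|}{24}+\sum_M\Big(\frac18+\frac{3L}{\sqrt{d_M}}\Big)\omega_M\|\Delta_{MM}\|\le\frac14\|\Delta\|_\omega .
\]
In particular $\|\Phi(\Omega')-\Phi(\Omega)\|_\omega\ge\frac34\|\Delta\|_\omega$, so $\Phi$ is injective on $\mathcal K$.
\end{proof}

\subsection{Estimation of the PMI Matrix}\label{pf:noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Since $\mathcal R(0)=0$, Theorem~\ref{thm:map} gives $\|\Phi_{MM'}(\Omega^\star)\|\le2K$. The error of $\widehat\Phi_{MM'}$ is thus always at most $6K$, and we may assume that $r_{MM'}$ is below a small constant. Write $a=a_M$, $a'=a_{M'}$ and $m=b_M/a+b_{M'}/a'$. Then $r_{MM'}^2=maa'/n$. Also $a^2\le2(1+\nu_M^2)\le2b_M$, and similarly for $a'$. Hence
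\begin{equation}\label{eq:sizes}
maa'\le cn,\qquad 1\le a,a'\le2m .
\end{equation}

\emph{Step 1: a sample cross-covariance.} Let $x,y$ be count vectors of modalities $M,M'$, built from disjoint sets of tokens of one patient. They are independent given $g$, and $\E xy^\top=G$. For independent copies $(x_i,y_i)$ we claim that
\begin{equation}\label{eq:cross}
\E\Big\|\frac1n\sum_{i=1}^nx_iy_i^\top-G\Big\|\lesssim r_{MM'} .
\end{equation}
In $\R^{d_M+d_{M'}}$, put $\tilde x=(x/\sqrt a,0)$ and $\tilde y=(0,y/\sqrt{a'})$. Let $Z=\varepsilon(\tilde x\tilde y^\top+\tilde y\tilde x^\top)$, with an independent random sign $\varepsilon$. By symmetrization, the left side of \eqref{eq:cross} is at most $2n^{-1}\sqrt{aa'}\,\E\lambda_{\max}(\sum_iZ_i)$. It suffices to prove $\E\lambda_{\max}(\sum_iZ_i)\lesssim\sqrt{nm}$.

We apply Lemma~\ref{lem:barrier} with $\Gamma$ block diagonal with blocks $\Gamma_M/a$ and $\Gamma_{M'}/a'$. Then $\|\Gamma\|\lesssim1$ and $\tr\Gamma\le2m$. Fix $R\succ0$ with $\tr(\Gamma R^2)=1/n$. By Cauchy--Schwarz, $\tr(\Gamma R)\le\sqrt{2m/n}$. Conditional independence and Lemma~\ref{lem:count}(a) give
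\[
\E\langle u,\tilde x\rangle^2\langle v,\tilde y\rangle^2\lesssim(u^\top\Gamma u)(v^\top\Gamma v)\qquad\text{for all }u,v.
\]
We have $u^\top ZRZu\le2(\tilde x^\top R\tilde x)\langle u,\tilde y\rangle^2+2(\tilde y^\top R\tilde y)\langle u,\tilde x\rangle^2$ and $\|Z\|=|\tilde x||\tilde y|$. Summing the last display over eigenvectors of $R$, and over basis vectors, yields
\begin{equation}\label{eq:var}
\|\E ZRZ\|\lesssim\tr(\Gamma R)\lesssim\sqrt{m/n},\qquad \E\|Z\|^2\lesssim m^2 .
\end{equation}

Let $R_1$ be the first diagonal block of $R$. The corresponding block of $R^2$ dominates $R_1^2$, so $\tr(\Gamma_MR_1^2)\le a/n$. Lemma~\ref{lem:count}(b), applied to both blocks, gives
\[
\tilde x^\top R\tilde x\le C\sqrt{m/n}+Y,\qquad \tilde y^\top R\tilde y\le C\sqrt{m/n}+Y',
\]
with $Y,Y'\ge0$, $\|Y\|_{L^{16}}\lesssim a/\sqrt n$ and $\|Y'\|_{L^{16}}\lesssim a'/\sqrt n$. Therefore
\[
\|R^{1/2}ZR^{1/2}\|^2\le4(\tilde x^\top R\tilde x)(\tilde y^\top R\tilde y)\le\frac{Cm}n+W,\qquad
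\|W\|_{L^8}\lesssim\frac{\sqrt m(a+a')+aa'}n .
\]
By \eqref{eq:sizes}, $\sqrt m\,a\lesssim(ma)^{3/4}\le n^{3/4}$, the same holds for $a'$, and $aa'\lesssim(maa')^{2/3}\le n^{2/3}$. So $\|W\|_{L^8}\lesssim n^{-1/4}$. Since $Cm/n\le1/8$, Markov's inequality gives
\[
\mathbb P(\|R^{1/2}ZR^{1/2}\|>1/2)\le\mathbb P(W>1/8)\lesssim n^{-2}.
\]
By Cauchy--Schwarz and \eqref{eq:var}, the last term in Lemma~\ref{lem:barrier} is $O(m/n)$. The lemma now gives $\E\lambda_{\max}(\sum_iZ_i)\lesssim\sqrt{nm}+m\lesssim\sqrt{nm}$, which proves \eqref{eq:cross}.

\emph{Step 2: the co-occurrence table.} Put $\bar x=\widehat f\oslash f-\one$, $\bar y=\widehat f'\oslash f'-\one$ and
\[
\widehat S=\widehat P\oslash(ff'^\top)-\one\one^\top-\bar x\one^\top-\one\bar y^\top .
\]
If $M\ne M'$, then $\widehat S=n^{-1}\sum_ix_iy_i^\top$, with count vectors built from all tokens. If $M=M'$, build $x_i,y_i$ from two disjoint sets of $\lfloor T_M/2\rfloor\ge T_M/3$ positions. Then $\widehat S$ is the average of $n^{-1}\sum_ix_iy_i^\top$ over all choices of the two sets. In both cases \eqref{eq:cross} and convexity give $\E\|\widehat S-G\|\lesssim r_{MM'}$. Lemma~\ref{lem:count}(a) gives $\E|\bar x|^2\lesssim b_M/n$ and $\E|\bar y|^2\lesssim b_{M'}/n$. Hence
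\[
\chi:=\|\widehat S-G\|+|\bar x|+|\bar y|\qquad\text{satisfies}\qquad\E\chi\lesssim r_{MM'} .
\]

\emph{Step 3: normalization and logarithm.} Suppose that $\chi$ is below a small constant. The identity
\[
\widehat G=\diag(\one+\bar x)^{-1}(\widehat S-\bar x\bar y^\top)\diag(\one+\bar y)^{-1}
\]
and $\|G\|\lesssim1$ give $\|\widehat G-G\|\lesssim\chi$. By Lemma~\ref{lem:mom}(c), $X=(\widehat G-G)\oslash(1+G)$ satisfies $\|X\|\le C\chi\le1/2$. So $\widehat P$ has positive entries, and
\[
H_M\log\widehat P\,H_{M'}-\Phi_{MM'}(\Omega^\star)=H_M\log(1+X)H_{M'} .
\]
We can write $\log(1+X)=X+A\circ X$ with $|A_{ww'}|\le|X_{ww'}|$. By (F4), its norm is at most $\|X\|+\|X\|^2\le1$. The block is therefore not replaced by zero, and its error is $O(\chi)$. If instead $\chi$ exceeds the small constant, both errors in the theorem are $O(\chi)$ because they are bounded. Taking expectations completes the proof.
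\end{proof}

\subsection{Convergence of PIME}\label{pf:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $E=\widehat\Phi-\Phi(\Omega^\star)$ and $X_k=\widehat\Phi-\mathcal R(\Omega^{(k)})$. Since $\Omega^\star$ is feasible in \eqref{eq:iter}, we have $\|\Omega^{(k+1)}-\Omega^\star\|_\omega\le2\|X_k-\Omega^\star\|_\omega$. Also $X_k-\Omega^\star=E+\mathcal R(\Omega^\star)-\mathcal R(\Omega^{(k)})$. By Theorem~\ref{thm:map},
\begin{equation}\label{eq:rec}
\|\Omega^{(k+1)}-\Omega^\star\|_\omega\le2\|E\|_\omega+\tfrac12\|\Omega^{(k)}-\Omega^\star\|_\omega .
\end{equation}
As $\|\Omega^\star\|_\omega\le2K$, it follows that $\|\widehat\Omega-\Omega^\star\|_\omega\le4\|E\|_\omega+2K/n$. Since $a_M\le d_M$,
\[
\omega_Mr_{MM}\lesssim\sqrt{\frac{b_Ma_M}{nd_M}}\le\sqrt{\frac{b_M}n}\le r .
\]
Theorem~\ref{thm:noise} thus gives $\E\|E\|_\omega\lesssim r$. Together with $1/n\le r$, this proves the first claim.

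Now let $X$ be any $d_1\times d_2$ matrix, let $U$ hold its top $p$ left singular vectors, and put $e=\|X-\Omega^\star_{12}\|$. Because $\Omega^\star_{12}$ has rank $p$,
\begin{equation}\label{eq:wedin}
\lambda\|\sin\Theta(U,U_1^\star)\|\le\|(I-UU^\top)\Omega^\star_{12}\|\le s_{p+1}(X)+e\le2e .
\end{equation}
The same holds for the right singular vectors. The second claim follows from $\|\sin\Theta\|_\F\le\sqrt p\,\|\sin\Theta\|\le\sqrt p$.
\end{proof}

\subsection{Minimax Lower Bound}\label{pf:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M=1$. We use Assouad's method (Tsybakov, 2009) on most of a hypercube. Let $\eta$ be $c_0$ times the minimum in the statement, where $c_0\le1/2$ is a small constant. Put $\sigma^2=1/30$ and $h=\lfloor d_1/2\rfloor\ge\max(2p,d_1/3)$.

\emph{Step 1: construction.} Split the first $2h$ features into $h$ pairs. Let $B_+$ and $B_-$ be the $d_1\times h$ matrices with columns $(e_{2j-1}\pm e_{2j})/\sqrt2$. The real Fourier basis of $\R^h$ has entries of size at most $\sqrt{2/h}$. Let $U_1^0$ be $B_+$ times $p$ of its nonconstant vectors. Then $U_1^0$ has orthonormal columns orthogonal to $\one$, with squared entries at most $3/d_1$. Construct $U_2^0$ in the same way.

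For a sign matrix $\Xi\in\{\pm1\}^{k\times p}$, put $D=\gamma B\Xi$ with $\gamma=\eta/(C_0\sqrt k)$. The integer $k$, the matrix $B$ and a further matrix $Q$ depend on the case.
\begin{itemize}
\item[(i)] If $\delta_1\ge\nu_1$, let $k=h\wedge\lceil d_1\delta_1\rceil$, let $B$ be $B_-$ times $k$ Fourier vectors, and let $Q=3\sigma^2BB^\top$.
\item[(ii)] If $\delta_1<\nu_1$ and $\delta_1/\lambda\ge\nu_1/a_2$, let $k=h$, $B=B_-$ and $Q=2\lambda\eta^2BB^\top$.
\item[(iii)] Otherwise, let $k=h$, $B=B_-$ and $Q=2\lambda DD^\top$.
\end{itemize}
In all cases $k\ge p$. Call $\Xi$ \emph{good} if $\|\Xi\|\le C_0\sqrt k$, that is, if $\|D\|\le\eta$. For a large absolute constant $C_0\ge1$, at least $3/4$ of all sign matrices are good (Vershynin, 2018, Section~4.4). For good $\Xi$, define
\[
A_1=\sqrt\lambda\,(U_1^0+D),\quad A_2=\sqrt\lambda\,U_2^0,\quad \Omega_{11}=3\sigma^2U_1^0U_1^{0\top}+Q,\quad \Sigma_2=\sigma^2U_2^0U_2^{0\top}.
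\]
Since $\lambda\le\sigma^2$, we have $\Sigma_1:=\Omega_{11}-A_1A_1^\top\succeq Q-2\lambda DD^\top\succeq0$. In case (i), moreover, $\Sigma_1\succeq\sigma^2BB^\top$.

These parameters lie in $\mathcal P$. All the columns are orthogonal to $\one$, and $\|\Omega\|\le\|\Omega_{11}\|+\|\Omega_{22}\|\le5\sigma^2\le K$. Since $D^\top U_1^0=0$, we have $s_p(\Omega_{12})\ge\lambda$. The diagonal of $U_M^0U_M^{0\top}$ is at most $3\delta_M$. The diagonal of $Q$ is at most $18\sigma^2\delta_1$, $\lambda\eta^2$ and $\lambda\gamma^2p$ in the three cases, and each of these is at most $0.6\,\delta_1$. So the diagonal of $\Omega_{MM}$ is at most $\delta_M$.

\emph{Step 2: information along an edge.} Take two good sign matrices that differ in one entry, with covariances $\Omega$ and $\Omega+\Delta$. Then $\Delta_{22}=0$ and $\|\Delta_{12}\|_\F=2\lambda\gamma$. In cases (i) and (ii), $\Delta_{11}=0$. In case (iii), $\Delta_{11}$ has zero diagonal and $\|\Delta_{11}\|_\F\le8\lambda\gamma\eta$.

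Under $\Omega+t\Delta$, one record has probability $\E_t[\Lambda_1\Lambda_2]$, where $\Lambda_M$ is the product of the probabilities $\pi^{(M)}_w$ of its tokens in modality $M$. Let $S_M$ be the sum of $e_w-\pi^{(M)}$ over these tokens. Then
\[
\nabla\Lambda_M=\Lambda_MS_M,\qquad\nabla^2\Lambda_M=\Lambda_M\big(S_MS_M^\top-\E[S_MS_M^\top\mid g]\big).
\]
By (F1), the score for $t$ is the conditional expectation, given the record, of $Y_1+Y_2$, where
\[
Y_1=S_1^\top\Delta_{12}S_2,\qquad Y_2=\tfrac12\big(S_1^\top\Delta_{11}S_1-\E[S_1^\top\Delta_{11}S_1\mid g]\big).
\]
The Fisher information therefore satisfies $I(t)\le2\E Y_1^2+2\E Y_2^2$.

For long records we modify $Y_1$. Along the whole segment, $g^{(2)}$ contains an independent summand $\zeta_2\sim N(0,\sigma^2U_2^0U_2^{0\top})$, and $\Delta_{12}=\Delta_{12}U_2^0U_2^{0\top}$. Gaussian integration by parts in $\zeta_2$ shows that replacing $S_2$ by $\zeta_2/\sigma^2$ in $Y_1$ leaves the score unchanged. We make this replacement when $\nu_2\le1$. In case (i) we likewise replace $S_1$ by $\zeta_1/\sigma^2$, where $\zeta_1\sim N(0,\sigma^2BB^\top)$ is an independent summand of $g^{(1)}$.

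Given the latent variables, $S_1$ and $S_2$ are independent and centered, with covariances at most $T_M\diag(\pi^{(M)})$. Since $\|\pi_w^{(M)}\|_{L^2}\lesssim1/d_M$,
\begin{align*}
\E(S_1^\top\Delta_{12}S_2)^2&\le T_1T_2\sum_{w,w'}(\Delta_{12})_{ww'}^2\,\E\pi_w^{(1)}\pi^{(2)}_{w'}\lesssim\frac{\|\Delta_{12}\|_\F^2}{\nu_1\nu_2},\\
\E(S_1^\top\Delta_{12}\zeta_2)^2&\le T_1\sum_w\E\big[\pi^{(1)}_w(\Delta_{12}\zeta_2)_w^2\big]\lesssim\frac{\|\Delta_{12}\|_\F^2}{\nu_1}.
\end{align*}
In the same way, $\E(\zeta_1^\top\Delta_{12}S_2)^2\lesssim\|\Delta_{12}\|_\F^2/\nu_2$ and $\E(\zeta_1^\top\Delta_{12}\zeta_2)^2\lesssim\|\Delta_{12}\|_\F^2$. Thus $\E Y_1^2\lesssim\lambda^2\gamma^2/a_2$ in case (i), and $\E Y_1^2\lesssim\lambda^2\gamma^2/(\nu_1a_2)$ in cases (ii) and (iii).

The term $Y_2$ occurs only in case (iii). Write $\pi=\pi^{(1)}$ and expand $S_1^\top\Delta_{11}S_1$ over pairs of token positions. Put $v=\sum_{w,w'}(\Delta_{11})_{ww'}^2\pi_w\pi_{w'}$. Given $g$, the sum over distinct positions has variance at most $2T_1^2v$. Because $\Delta_{11}$ has zero diagonal, a token $w$ paired with itself contributes $\pi^\top\Delta_{11}\pi-2(\Delta_{11}\pi)_w$. By Jensen's inequality, these contributions have total variance at most $4T_1v$. Since $\eta^2\le\nu_1/a_2$ in this case,
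\[
\E Y_2^2\lesssim T_1^2\,\E v\lesssim\frac{\lambda^2\gamma^2\eta^2}{\nu_1^2}\le\frac{\lambda^2\gamma^2}{\nu_1a_2}.
\]

We have $k\gtrsim b_1$ in case (i) and $k\nu_1\gtrsim b_1$ otherwise. In every case, then,
\[
nI(t)\lesssim\frac{n\lambda^2\eta^2}{b_1a_2}\le c_0^2 .
\]
The laws of the $n$ records at the two ends of the edge are at total variation distance at most $\frac12\int_0^1\sqrt{nI(t)}\,dt$. For small $c_0$, this is at most $1/2$.

\emph{Step 3: reduction to testing.} Let $U_\Xi$ be an orthonormal basis for the columns of $U_1^0+D$. In the coordinates given by $[U_1^0,B]$, this subspace is the graph of $\gamma\Xi$. The nonzero sines of the angles between $U_\Xi$ and $U_{\Xi'}$ are therefore the nonzero singular values of
\[
(I+\gamma^2\Xi\Xi^\top)^{-1/2}\,\gamma(\Xi'-\Xi)\,(I+\gamma^2\Xi'^\top\Xi')^{-1/2}.
\]
For good $\Xi,\Xi'$, this gives $\|\sin\Theta(U_\Xi,U_{\Xi'})\|_\F\ge\gamma\sqrt{d_H(\Xi,\Xi')}$, where $d_H$ is the Hamming distance. Given an estimator $\widetilde U_1$, let $\widehat\Xi$ be the good matrix whose subspace is nearest to it. The triangle inequality and $d_H\le kp$ give
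\[
\|\sin\Theta(\widetilde U_1,U_\Xi)\|_\F\ge\frac{\gamma\,d_H(\widehat\Xi,\Xi)}{2\sqrt{kp}} .
\]
At least half of the $kp\,2^{kp-1}$ edges of the cube have two good ends. On each such edge, by Step 2, the two probabilities that $\widehat\Xi$ errs in the corresponding entry sum to at least $1/2$. Hence some good $\Xi$ has $\E\,d_H(\widehat\Xi,\Xi)\ge kp/8$. Its risk is at least $\gamma\sqrt{kp}/16=\eta\sqrt p/(16C_0)$.
\end{proof}

\section{Proof of Section~\ref{sec:compare}}\label{pf:compare}

\subsection{Unequal Lengths and High Probability}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Under (C1) we may take $K\asymp1$, $\lambda\asymp1/p$ and $\delta_M\asymp p/d_M$. Then $b_M\asymp p+d_M^2/T_M$.

Let $u_i=T_i^{(1)}T_i^{(2)}/(\bar T_1\bar T_2)$. For each $M$, the patients with $T_i^{(M)}<\bar T_M/4$ contribute at most $1/4$ to the mean of the $u_i$. The patients who are in neither of these two sets contribute at least $1/2$. By Cauchy--Schwarz and (C3), there are $n'\gtrsim n$ of them. Keep only these patients and their first $\lceil\bar T_M/4\rceil\ge2$ tokens in modality $M$. Theorem~\ref{thm:upper} applies to the retained data.

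We next use the median device of Nemirovski and Yudin (1983). Put $B=\lceil8\log(1/\alpha)\rceil$. If $B>n'$, then \eqref{eq:new} is trivial. Otherwise, compute $\widehat\Omega_{12}$ on each of $B$ disjoint groups of $\lfloor n'/B\rfloor$ patients. By Markov's inequality, each estimate lies within $e=Cr\sqrt B$ of $\Omega^\star_{12}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-\alpha$. Select the estimate that is the center of the smallest operator-norm ball containing more than half of the estimates. On this event its error is at most $3e$, and \eqref{eq:wedin} gives \eqref{eq:new}.

For the lower bound, (C2) gives
\[
r^2\lesssim\frac pn+\frac{d^3}{n(T_1\wedge T_2)}\ll\frac1d\asymp\lambda(\delta_1\wedge\delta_2),
\]
so Corollary~\ref{cor:minimax}(c) applies. It remains to check that the parameters built in Section~\ref{pf:lower} satisfy (C1), and this holds for every $n$. The singular values of $V_M=\sqrt pA_M$ lie in $[\sqrt{p\lambda},\sqrt{2p\lambda}]$. The rows of $U_M^0$ and of $D$ have squared norms $O(\delta_M)$ and $O(\delta_1)$. Finally, $\Sigma_M\preceq\Omega_{MM}$ and $s_p(\Sigma_2)=1/30$.
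\end{proof}

\subsection{Bias of CLAIME}

\begin{proof}[Proof of Theorem~\ref{thm:claime}]
(a) Let $\E_t$ refer to the covariance $\Omega^\star$ with its off-diagonal blocks multiplied by $t$. This leaves the law of each modality unchanged. The rows and columns of $\Omega^\star_{12}$ sum to zero, so (F1) gives
\[
G_{12}=\int_0^1\E_t[J_1\Omega^\star_{12}J_2^\top]\,dt=\int_0^1\E_t\big[(I+N_1)\Omega^\star_{12}(I+N_2)^\top\big]\,dt .
\]
By Lemma~\ref{lem:mom}(a),
\[
-(\E N_M)_{wv}=(f_v-1/d_M)+\E[\mu_w(\pi_v-1/d_M)]=O(\delta_M/d_M),
\]
so $\|\E N_M\|\lesssim\delta_M$. By Lemma~\ref{lem:mom}(b), $\|\E_t[N_1\Omega^\star_{12}N_2^\top]\|\lesssim\sqrt{\delta_1\delta_2}\,\|\Omega^\star_{12}\|$. This proves the first bound. The second follows from Theorem~\ref{thm:noise}, \eqref{eq:wedin} and $\lambda\le K$.

(b) Let $V_1=V_2=U_1^\star=U_2^\star$ consist of $p$ normalized nonconstant columns of the Sylvester--Hadamard matrix of order $d_1$. Include the column $u$ that equals $d_1^{-1/2}$ on the first half of the features and $-d_1^{-1/2}$ on the second. Let $\Sigma_1=\Sigma_2$ be the projection onto $p$ nonconstant Hadamard columns of order $d_1/2$, supported on the first half. With $\sigma_c^2=1/p$, condition (C1) holds, and we may take $K=3$ and $\delta_M=\delta:=3p/d_1$. Moreover, $\langle u,\diag\Omega^\star_{11}\rangle=p/\sqrt{d_1}$.

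By (a), $G_{12}$ has rank at least $p$ when $p/d$ is small. Almost surely, the same is then true of $\widehat G_{12}$ for large $n$. The identity $\widehat f_1^\top\widehat G_{12}=0$ shows that $\widehat U_1^{\rm C}$ is orthogonal to $\widehat f_1$. Hence
\[
\liminf_{n\to\infty}\|\sin\Theta(\widehat U^{\rm C}_1,U_1^\star)\|\ge\frac{|\langle u,f_1\rangle|}{|f_1|}\asymp\sqrt{d_1}\,|\langle u,f_1\rangle| .
\]
Write $g=g^{(1)}$ and $\bar Z=d_1^{-1}\sum_ve^{g_v}\ge1$. Since $\sum_vg_v=0$, Taylor's theorem gives
\[
e^{g_w}=1+g_w+\frac{g_w^2}2+O(\delta^{3/2}),\qquad \frac1{\bar Z}=1-\frac{|g|^2}{2d_1}+O(\delta^{3/2}),
\]
with remainders measured in $L^2$. Multiplying and taking expectations,
\[
d_1f_{1,w}=1+\tfrac12\big(\Omega^\star_{ww}-d_1^{-1}\tr\Omega^\star_{11}\big)+O(\delta^{3/2}).
\]
Therefore $\sqrt{d_1}\langle u,f_1\rangle=p/(2d_1)+O((p/d_1)^{3/2})$, which is $\gtrsim p/d$ when $p/d$ is small.
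\end{proof}

\section{Auxiliary Results}\label{sec:aux}

\begin{lem}\label{lem:mom}
Let $g\sim N(0,\Omega)$ with $\Omega\in\mathcal K$, and let the diagonal of $\Omega_{MM}$ be at most $\delta_M\le K$. For fixed $q\ge2$, all vectors $u$ and all matrices $X$:
\begin{enumerate}
\item[(a)] $e^{-\delta_M/2}\le d_Mf_w\le e^{\delta_M/2}$, $\;\|\rho_w\|_{L^q}\lesssim1$, and $\|d_M\pi_w-1\|_{L^q}+\|\mu_w\|_{L^q}\lesssim\sqrt{\delta_M}$.
\item[(b)] $\|N^\top u\|_{L^q}\lesssim\sqrt{\delta_M}\,|u|$, and $\|\langle u,\mu\rangle\|_{L^q}^2\lesssim u^\top(\Omega_{MM}+\delta_MI)u\lesssim|u|^2$.
\item[(c)] $1+G_{ww'}\ge e^{-2K}$, $\;\|G\|\lesssim1$, and $\|X\oslash(1+G)\|\lesssim\|X\|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $d_M\pi_w=e^{g_w}/\bar Z$ with $\bar Z=d_M^{-1}\sum_ve^{g_v}$. The logits sum to zero, so $\bar Z\ge1$ by Jensen's inequality. Hence
\[
d_M\pi_w\le e^{g_w},\qquad |d_M\pi_w-1|\le|e^{g_w}-1|+d_M^{-1}\sum_v|e^{g_v}-1| .
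\]
Also $\log(d_Mf_w)\ge\E\log(d_M\pi_w)\ge-\log\E\bar Z\ge-\delta_M/2$. The claims follow from $\|e^{g_w}\|_{L^q}\le e^{q\delta_M/2}$ and $\|e^{g_w}-1\|_{L^q}\lesssim\sqrt{\delta_M}$.

(b) A random vector $Y$ satisfies $\|Y\|_{L^q}^2\le\sum_w\|Y_w\|_{L^q}^2$. By (a),
\[
\|u\circ\mu\|_{L^q}\lesssim\sqrt{\delta_M}\,|u|,\qquad\|\rho\|_{L^{2q}}\lesssim\sqrt{d_M},\qquad\|\pi-\one/d_M\|_{L^{2q}}\lesssim\sqrt{\delta_M/d_M}.
\]
As $N^\top u=u\circ\mu-\langle u,\rho\rangle(\pi-\one/d_M)$, the first claim follows. Since $\Omega_{MM}\one=0$, we have $\Omega_{MM}^{1/2}J^\top u=\Omega_{MM}^{1/2}(u+N^\top u)$. Now (F2) gives the second claim.

(c) The proof of (a) shows that $\E\log\rho_w\ge-K$. By Jensen's inequality, $1+G_{ww'}=\E\rho_w\rho'_{w'}\ge e^{-2K}$. Part (b) and Cauchy--Schwarz give $\|G\|\lesssim1$. The matrix $A=G\oslash(1+G)$ therefore has rows of bounded norm. Since $X\oslash(1+G)=X-A\circ X$, the last claim follows from (F4).
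\end{proof}

\begin{lem}\label{lem:count}
Let $x$ be a count vector of modality $M$.
\begin{enumerate}
\item[(a)] For every $u$, $\;\big\|\E[\langle u,x\rangle^2\mid g]\big\|_{L^2}\lesssim u^\top\Gamma_Mu$.
\item[(b)] Let $R\succeq0$ and $\theta^2=\tr(\Gamma_MR^2)$. Then $x^\top Rx\le C\tr(\Gamma_MR)+Y$ for a random variable $Y\ge0$ with $\|Y\|_{L^{16}}\lesssim a_M^{3/2}\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\nu=\nu_M$ and $x=\mu+\xi$, where $\xi=T^{-1}\sum_j(e_{w_j}-\pi)\oslash f$. Given $g$, the summands of $\xi$ are independent and centered, with norm $O(\nu)$. Also $\Cov(\xi\mid g)\preceq C\nu\diag(\rho)$. Thus
\[
\E[\langle u,x\rangle^2\mid g]\le\langle u,\mu\rangle^2+C\nu\sum_wu_w^2\rho_w,
\]
and (a) follows from Lemma~\ref{lem:mom}.

For (b), use $x^\top Rx\le2\mu^\top R\mu+2\xi^\top R\xi$. Lemma~\ref{lem:mom}(b) gives $\E\mu^\top R\mu\lesssim\tr(\Gamma_MR)$ and
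\[
\sum_w\|(R\mu)_w\|_{L^{32}}^2\lesssim\sum_w(R\Gamma_MR)_{ww}=\theta^2 .
\]
The gradient of $\mu^\top R\mu$ is $2\rho\circ(R\mu)-2\langle\rho,R\mu\rangle\pi$. The variables $\rho_w$ and $|\rho||\pi|$ have bounded $L^{32}$ norms, so this gradient has $L^{16}$ norm $O(\theta)$. By (F2), $\|\mu^\top R\mu-\E\mu^\top R\mu\|_{L^{16}}\lesssim\theta$.

For $\xi$, note that $\|R\|_\F\le\theta/\sqrt\nu$. We bound the three quantities needed to apply (F3) to $R^{1/2}\xi$ given $g$. First,
\[
\E[\xi^\top R\xi\mid g]\lesssim\nu\tr R+\nu|\langle\diag R,\mu\rangle| .
\]
Here $\nu\tr R\le\tr(\Gamma_MR)$, and the last term has $L^{16}$ norm $\lesssim\nu\|R\|_\F\le\sqrt\nu\,\theta$. Second,
\[
\|\Cov(R^{1/2}\xi\mid g)\|\lesssim\nu\|\diag(\rho)^{1/2}R\diag(\rho)^{1/2}\|\le\nu\Big(\sum_{w,v}R_{wv}^2\rho_w\rho_v\Big)^{1/2},
\]
which also has $L^{16}$ norm $\lesssim\sqrt\nu\,\theta$. Third, each summand of $R^{1/2}\xi$ has squared norm $\lesssim\nu^2\|R\|\le\nu^{3/2}\theta$. Now (F3) with $q=32$ gives $\xi^\top R\xi\le C\tr(\Gamma_MR)+Y'$, where $\|Y'\|_{L^{16}}\lesssim(\sqrt\nu+\nu^{3/2})\theta$. Combining the two parts proves (b).
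\end{proof}

The last lemma uses a weighted form of the potential of Batson et al.\ (2012) and Allen-Zhu et al.\ (2015).

\begin{lem}\label{lem:barrier}
Let $Z,Z_1,\dots,Z_n$ be i.i.d.\ square-integrable symmetric matrices such that $Z$ and $-Z$ have the same law. For every $\Gamma\succ0$,
\[
\E\lambda_{\max}\Big(\sum_{i=1}^nZ_i\Big)\le2\sqrt{n\tr\Gamma}+n\sup_R\Big\{2\|\E ZRZ\|+\E\big[\|Z\|\,\mathbb I\{\|R^{1/2}ZR^{1/2}\|>\tfrac12\}\big]\Big\},
\]
where $R$ ranges over the positive definite matrices with $\tr(\Gamma R^2)=1/n$.
\end{lem}

\begin{proof}
For a symmetric matrix $S$, define
\[
\Psi(S)=\min_{z>\lambda_{\max}(S)}\big\{z+n\tr[\Gamma(zI-S)^{-1}]\big\}.
\]
The objective is strictly convex and diverges at both ends, so the minimizer $z$ exists and is unique. At this point $R=(zI-S)^{-1}$ satisfies $n\tr(\Gamma R^2)=1$. We have $\Psi(S)\ge\lambda_{\max}(S)$ and $\Psi(0)=2\sqrt{n\tr\Gamma}$. Shifting $z$ by $\|Z\|$ shows that $\Psi(S+Z)\le\Psi(S)+\|Z\|$ always.

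On the event $\|R^{1/2}ZR^{1/2}\|\le1/2$ we instead keep $z$ fixed. The inequality $(1-t)^{-1}\le1+t+2t^2$ for $|t|\le1/2$ gives
\[
(zI-S-Z)^{-1}\preceq R+RZR+2RZRZR .
\]
The event is invariant under $Z\mapsto-Z$, so the linear term has mean zero on it. The mean contribution of the quadratic term to $\Psi$ is at most
\[
2n\tr(R\Gamma R\,\E[ZRZ])\le2\|\E ZRZ\| .
\]
Thus $\E\Psi(S+Z)-\Psi(S)$ is at most the supremum in the statement. Applying this bound conditionally to the successive partial sums proves the lemma.
\end{proof}

\end{document}
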